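# Loss Universality Beyond One Softmax: One-Third and One-Fifth Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax learning one-hot targets is believed to make the loss decay as $\tau^{-1/3}$ in training time, whatever the loss and wherever the softmax sits. The supporting theorem, the loss universality of Liu, Kangaslahti and Gore, concerns one softmax held exactly parallel to its teacher. We extend it to any number of softmaxes and to misaligned students, with explicit coefficients and remainder, and we derive the law of the actual gradient flow. Under non-degeneracy conditions that we verify for deep gate-head models, every trajectory that learns the teacher satisfies $L\sim C\tau^{-\alpha}$. The exponent is $1/3$ for one softmax, and at every depth for Lipschitz losses such as squared error. If a gate precedes the head and the loss grows as the $\gamma$-th power of a wrong margin, the exponent is $1/(3+2\gamma)$. Cross-entropy therefore gives $1/5$, contrary to the predicted $1/3$.

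## 1 Introduction

The loss of large language models falls as a power of training time (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation is softmax saturation. When logits have scale $\beta$, only a fraction $1/\beta$ of inputs remains ambiguous, and gradient flow on a loss $1/\beta$ gives $\beta\propto\tau^{1/3}$ (Liu et al., 2026a; Kühn et al., 2026).

Liu et al. (2026b) argued that this mechanism does not depend on the loss. Their Theorem 1 states that $L=\Theta(\beta^{-1})$ and $\partial_\beta L=\Theta(\beta^{-2})$ for one softmax whose logits are proportional to the teacher's. Two steps separate this statement from a training law for networks. First, gradient flow need not preserve proportionality, and the loss is generally non-convex. Second, softmaxes interact. They argue informally that interactions are of higher order, so that $1/3$ persists. We ask:

> **Question:** Which power law does gradient flow obey when several softmaxes are trained together and alignment is not imposed?

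We find that universality holds within classes of losses, and that the class is set by the price of a confident mistake.

> **Contributions**
>
> - A low-temperature expansion of the loss and its derivatives along the teacher directions, valid at any depth, for misaligned students, and for any ratios between temperatures (Theorem 1).
> - An exact power law for gradient flow on the full weight matrices, with exponent $1/3$ or $1/(3+2\gamma)$ (Theorem 2).
> - A disproof of the predicted $1/3$ law for a cold gate followed by a cold head under cross-entropy (Propositions 1 and 2).

Section 2 gives the toy model and Section 3 explains the results. Sections 4 and 5 cover related works and limitations. Formal statements and complete proofs are in the appendices.

## 2 Toy model

Our running example is a deep version of the gate-head (GH) model of Liu et al. (2026b). It has $\ell$ gates with $d\ge2$ experts each and a head with $n\ge3$ classes, so there are $N=\ell+1$ softmaxes. The input $h_0=x$ is uniform on the unit sphere of $\mathbb R^m$, and

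$$q_i=\mathrm{Softmax}(K_ih_{i-1}),\qquad h_i=\mathrm{Norm}\big(A_i(q_i)h_{i-1}\big),\qquad q_N=\mathrm{Softmax}(Wh_\ell).$$

Here $\mathrm{Norm}(h)=h/|h|$ and $A_i(q)=I+\sum_kq_kV_{ik}$. We consider values $V$ for which $A_i(q)$ is invertible on the whole simplex. The original model is $\ell=1$, up to a rescaling of weights and time.

As in the proof of the original theorem, the teacher has zero temperature, so its softmaxes are replaced by argmax. The student shares the teacher's values. It trains all entries of $\theta=(K_1,\dots,K_\ell,W)$ by $d\theta/d\tau=-\nabla L$. We center the rows of each matrix, which changes neither outputs nor gradients.

For teacher label $c$, the loss is the average of

$$D=\varphi(q_N;c)\,(-\ln q_{N,c})^\gamma,\qquad \gamma=0\ \text{ or }\ \gamma\ge1,$$

where $\varphi$ is Lipschitz and is positive unless $q_N$ is the correct one-hot vector.

> **Important concepts**
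>
> - The **order** of the loss is $\gamma$. Squared error and its powers have order 0. Cross-entropy, which equals the KL divergence here, has order 1.
> - Write each weight matrix as $\beta_i\theta_i^*+U_i$, where $\theta_i^*$ is the unit teacher matrix and $U_i\perp\theta_i^*$. We call $\beta_i$ the **coldness** and $U_i$ the **misalignment**.
> - A trajectory **learns the teacher** if $L\to0$, $\beta_i\to\infty$ and $U_i/\beta_i\to0$. No rates are assumed.

The theorems apply more generally, to smooth feed-forward networks in which each softmax has logits linear in its own parameters.

## 3 Toy model analysis

Consider an input near a decision boundary of gate $i$. Such inputs have probability of order $1/\beta_i$. The student mixes two experts there, so its hidden state is far from the teacher's. A cold head turns this into a confident mistake, which costs $\beta_N^\gamma$.

> **Result 1: Loss universality at any depth (informal Theorem 1).** For explicit boundary integrals $E_i$,
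> $$L\approx\frac{E_N(U_N)}{\beta_N}+\beta_N^\gamma\sum_{i\le\ell}\frac{E_i(U_i)}{\beta_i}.$$
> The expansion can be differentiated term by term in every coldness.

For one aligned softmax this recovers the earlier $1/\beta$ law. For $\gamma=0$ it proves that the contributions add. For $\gamma\ge1$ the interaction is of leading order, since cooling the head makes every gate error more expensive.

Suppose we multiply $\beta_N$ by $s$ and every gate coldness by $s^{1+\gamma}$. The expansion is then divided by $s$, whatever the misalignment. This approximate homogeneity yields a Lyapunov function for the full gradient flow, with no need for convexity.

> **Result 2: Training law (informal Theorem 2).** Every trajectory that learns the teacher satisfies $L\sim C\tau^{-\alpha}$, and its misalignment stays bounded. A nonempty open set of initializations learns the teacher.

| Model and loss | Loss | Head coldness | Each gate's coldness |
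|---|---|---|---|
| One softmax, any order | $\tau^{-1/3}$ | $\tau^{1/3}$ | none |
| Any depth, order 0 | $\tau^{-1/3}$ | $\tau^{1/3}$ | $\tau^{1/3}$ |
| $\ell\ge1$, cross-entropy | $\tau^{-1/5}$ | $\tau^{1/5}$ | $\tau^{2/5}$ |
| $\ell\ge1$, order $\gamma$ | $\tau^{-1/(3+2\gamma)}$ | $\tau^{1/(3+2\gamma)}$ | $\tau^{(1+\gamma)/(3+2\gamma)}$ |

For one softmax, alignment need not be assumed in any form. From every initialization, the loss either stalls at a positive value or follows the $1/3$ law (Corollary 1).

> **Result 3: GH models (informal Propositions 1 and 2).** Put $\nu=\ell(d-1)$. Our assumptions hold for almost every teacher if $m\ge2\nu+2(n-1)$. For every $n$, they hold on a set of positive measure if $m\ge2\nu+12$. For these teachers, with one gate and cross-entropy, a trajectory that learns both the teacher and its values cannot have $L=o(\tau^{-1/5})$.

The original dimensions $(\ell,d,n,m)=(1,8,128,32)$ satisfy the second condition. The asymptotic $1/3$ prediction for a cold gate and a cold head therefore fails in that model, with positive probability over a Gaussian teacher.

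## 4 Related works

Liu et al. (2026a) derived the $1/3$ law for one aligned softmax with cross-entropy. Liu et al. (2026b), the closest work, introduced loss universality and the GH model. Lee et al. (2026) study how the dynamics depend on the optimizer.

Kühn et al. (2026) obtain the $1/3$ law with misalignment and SGD noise. Their setting is one layer with cross-entropy, Gaussian inputs, an orthonormal teacher and class symmetry, in the infinite-dimensional limit. They also treat a binary model with squared error. We use their reduction to a shifted sigmoid near each boundary. Rastegar (2026) uses coarea and tube estimates to compare soft and hard risks for one router with squared loss. Our expansion uses the same geometric tools, but it must also control derivatives that pass through later cold softmaxes.

Our Lyapunov argument adapts the normalized-margin argument of Lyu and Li (2020), which Kunin et al. (2023) extended to quasi-homogeneous networks. In those works the network is exactly homogeneous or quasi-homogeneous. Here only the averaged loss is, and only approximately.

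## 5 Discussion

In these models, the number of gates does not affect the exponent once there is at least one. The order of the loss does. For cross-entropy, the signature of the $1/5$ regime is that gate coldness grows as the square of head coldness.

Our results concern population gradient flow and a zero-temperature teacher. We do not prove that zero initialization learns the teacher. For trainable values we prove only a lower bound. Our data assumption is stronger than that of Liu et al. (2026b), although Appendix A.5 shows that some strengthening is necessary. Finally, they observe slopes near $1/3$ in finite SGD runs with teacher coldness 1000. We ran no experiments, and our theorems do not say when the $1/5$ regime begins or whether language models reach it.

## References

- L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 2015.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
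- J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
- J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- M. Kühn, Y. Thelge and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
- D. Kunin, A. Yamamura, C. Ma and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR, 2023.
- H. Lee, M. Basil, Y. Liu and J. Gore. Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745, 2026.
- Y. Liu, Z. Liu, C. Pehlevan and J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026a.
- Y. Liu, S. Kangaslahti and J. Gore. Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100, 2026b.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
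- R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

## Appendix A: Theory

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the architecture, teacher, data and loss. In the conclusions of Theorem 2 they may also depend on the trajectory. We write $f\sim g$ for $f/g\to1$ and $\langle\cdot\rangle$ for the data average. We use the standard area and coarea formulas (Evans and Gariepy, 2015).

### A.1 Setup

**Definition 1 (Problem setup).** The input has a positive $C^1$ density $\rho$ on a compact smooth Riemannian manifold without boundary. Softmaxes $1,\dots,\ell$ are gates and softmax $N=\ell+1$ is the head. The student computes

$$y_i=F_i(x,q_{<i})\theta_i,\qquad q_i=\mathrm{Softmax}(y_i),$$

where the matrices $F_i$ are smooth up to the boundaries of the simplices. The teacher has unit vectors $\theta_i^*$ and *scores* $g_i=F_i\theta_i^*$. At each layer it outputs the one-hot vector of the top score, breaking ties by index. This defines its *route* $c(x)=(c_1,\dots,c_N)$.

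**Definition 2 (Loss of order $\gamma$).** Let $\gamma\in\{0\}\cup[1,\infty)$. The loss is $L=\langle D\rangle$, with

$$D=\varphi(x,q;c)\,\lambda^\gamma,\qquad\lambda=-\ln q_{N,c_N},\qquad 0^0=1.$$

For each route, $\varphi\ge0$ is Lipschitz in $(x,q_1,\dots,q_N)$ and is $C^1$ where all probabilities are positive. If $\gamma=0$, we also require $\varphi=0$ when $q$ is the one-hot encoding of $c$.

Write $\theta_i=\beta_i\theta_i^*+U_i$ with $U_i\perp\theta_i^*$. Put $u_i=F_iU_i$, so that $y_i=\beta_ig_i+u_i$. When all $\beta_i>0$, define

$$\omega_i=\frac{1+|U_i|}{\beta_i},\qquad\varepsilon(\theta)=\max\Big\{\omega_N,\ \max_{i\le\ell}\omega_i^{1/(1+\gamma)}\Big\}.$$

Otherwise put $\varepsilon=\infty$. Thus $\varepsilon$ is small exactly when all norms are large and all angles to the teacher are small.

**Assumption 1 (Transversal ties).** Take any $(x,q)$ for which each gate distribution $q_i$ is supported on the set $S_i$ of maximizers of $g_i(x,q_{<i})$. Let $S_N$ consist of one, two or three maximizers of $g_N$, and fix $k_i\in S_i$. Then the $x$-gradients, at fixed $q$, of the differences

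$$g_{i,k_i}-g_{i,k}\qquad(i\le N,\ k\in S_i\setminus\{k_i\})\tag{1}$$

are linearly independent.

Write $JH=\det(dH\,dH^T)^{1/2}$ for the Jacobian of a map $H$. We use two facts.

**(T1)** There is $r_0>0$ with the following property. Take any nonempty sets $S_i$ with $|S_N|\le3$. Suppose each gate has $q_i(S_i)\ge1-r_0$, and every class in every $S_i$ scores within $2r_0$ of the top. Then the map (1) has Jacobian $\gtrsim1$. Otherwise, by compactness, a limit point would violate Assumption 1.

**(T2)** If $H$ has bounded $C^2$ norm, the part of any level set on which $JH\gtrsim1$ has bounded surface measure. This is the implicit function theorem applied on a finite cover by small balls.

In particular, let $t,\tilde t$ be two of the differences (1), with $q$ frozen along a route. Among the points where (T1) applies to them, (T2) and the coarea formula give

$$\mathrm{area}\{t=\text{const}\}\lesssim1,\qquad\mathrm{area}\{t=\text{const},\ |\tilde t|\le r\}\lesssim r.\tag{2}$$

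**Definition 3 (Boundary integrals).** Let $\Gamma_i$ be the set of inputs $\xi$ at which the teacher has no tie before layer $i$, and exactly two classes $a<b$ share the top score at layer $i$. With earlier outputs frozen at the teacher's, put

$$t=g_{i,a}-g_{i,b},\qquad u=u_{i,a}-u_{i,b},\qquad d\mu_i=\frac{\rho}{|\nabla t|}\,d\,\mathrm{area}.$$

The *continuation* $q(\xi,s)$ follows the teacher before layer $i$, gives weights $s,1-s$ to $a,b$, and takes argmaxes afterwards. Let $c^+$ and $c^-$ be its routes for $s=1$ and $s=0$. Define

$$E_i(U_i)=\int_{\Gamma_i}\int_{\mathbb R}\varphi(\xi,q;c)\,\Delta^\gamma\,dz\,d\mu_i,\qquad q=q\big(\xi,\sigma(z+u(\xi))\big),\quad c=c^{\mathrm{sign}\,z}.\tag{3}$$

Here $\sigma$ is the sigmoid. For a gate, $\Delta=\max_kg_{N,k}(\xi,q)-g_{N,c_N}(\xi,q)$. For the head, $\Delta=-\ln q_{N,c_N}$.

Suppose $s$ is within $r\le1/2$ of the endpoint selected by the sign of $z$. Then

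$$\int_{\Gamma_i}\varphi\,\Delta^\gamma\,d\mu_i\lesssim r.\tag{4}$$

Indeed, by (2), the later layers of the continuation follow $c$ except on a set of area $O(r)$. Off that set the integrand is $O(r)$. Hence every $E_i(U_i)$ is finite.

The second assumption says that every misalignment is visible in the loss. It is needed only for the dynamics.

**Assumption 2 (Visible boundaries).** $E_N(U)\gtrsim(1+|U|)^{1+\gamma}$, and $E_i(U)\gtrsim1+|U|$ for every gate.

### A.2 Student gaps

A cold softmax can amplify a perturbation by a factor $\beta_j$. The following lemma shows that such amplification costs only a constant on average, even across several layers. Let $G_j$ and $G_j'$ be the leads of the largest entry of $y_j/\beta_j$ over the second and third largest. Put $G_j'=\infty$ if there are only two classes.

**Lemma 1.** *Under Assumption 1, for small $\varepsilon$, bounded non-increasing $f_j\ge0$, any $i$ and any $r>0$,*

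$$\Big\langle\prod_jf_j(G_j)\Big\rangle\lesssim\prod_j\int_0^1f_j,\qquad\Big\langle\mathbf 1_{G_i'\le r}\prod_jf_j(G_j)\Big\rangle\lesssim r\prod_j\int_0^1f_j.$$

*Proof.* By the layer-cake formula it suffices to take $f_j=\mathbf 1_{[0,r_j]}$. In the second bound we may assume $r_i\le r$, since $G_i\le G_i'$. We drop all constraints with thresholds above $r_0$, at the cost of a constant.

For a gate, let $S_j$ contain the classes whose normalized logits are within $r_0$ of the top. For the head, let $S_N$ contain the top one, two or three classes, as the constraints require. Split the event into finitely many pieces according to these sets and the class rankings. Fix a piece, with top classes $k_j$. On it, the smooth map

$$Z(x)=\big((y_{j,k_j}-y_{j,k})/\beta_j\big)_{j\le N,\ k\in S_j\setminus\{k_j\}}$$

takes values in a box whose volume is at most a constant times the claimed bound. By coarea, it suffices to show that $JZ\gtrsim1$ on the piece and that the level sets of $Z$ meet the piece in bounded measure.

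Choose a smooth $\psi\ge r_0/2$ with $\psi(v)=v$ for $v\ge r_0$. For each vector $z$, define a modified network. At gate $j$, the normalized lead of $k_j$ over $k\in S_j$ is replaced by the constant $z_{j,k}$, and its leads over all other classes are passed through $\psi$. Let $H_z(x)$ be the vector of leads that this network computes before replacing them by $z$.

The modified gate outputs depend on $x$ only through classes of weight at most $e^{-\beta_jr_0/2}$. By induction on $j$, their first and second derivatives are $O(\beta_j^2e^{-\beta_jr_0/2})$, which is $o(1)$ as $\varepsilon\to0$. Hence $H_z$ has bounded $C^2$ norm.

At a point of the piece with $Z(x)=z$, the two networks agree. There $H_z(x)=z$, and $dH_z$ is within $o(1)$ of the differential of (1). Now (T1) gives $JH_z\gtrsim1$, and (T2) bounds the level set.

Near such a point we have $Z(x)=H_{Z(x)}(x)$, so $(I-\partial_zH_z)\,dZ=dH_z$. Layer $j$ of $H_z$ depends only on earlier layers of $z$. Thus $\partial_zH_z$ is strictly triangular, and $JZ=JH_z\gtrsim1$. ∎

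### A.3 Low-temperature expansion

**Theorem 1 (Loss universality at any depth).** *Suppose Assumption 1 holds. Put*

$$L_N=\frac{E_N(U_N)}{\beta_N},\qquad L_i=\frac{\beta_N^\gamma E_i(U_i)}{\beta_i}\quad(i\le\ell),\qquad\eta=\beta_N^\gamma\,\varepsilon^{2+\gamma}\ln^4(1/\varepsilon).$$

*Let $\mathcal D_i=\beta_i\,\partial/\partial\beta_i$ at fixed $U_i$. Uniformly over all $\theta$ with $\varepsilon=\varepsilon(\theta)$ sufficiently small,*

$$L=\sum_{i\le N}L_i+O(\eta),\qquad\mathcal D_iL=-L_i+O(\eta)\quad(i\le\ell),\qquad\mathcal D_NL=-L_N+\gamma\sum_{i\le\ell}L_i+O(\eta).$$

*Proof.* Put $\varepsilon_i=\varepsilon^{1+\gamma}$ and $M_i=1$ for gates. Put $\varepsilon_N=\varepsilon$ and $M_N=\varepsilon^\gamma$. Let $\delta_i=\varepsilon_i\ln^2(1/\varepsilon)$. For every $i$,

$$\omega_i\le\varepsilon_i,\qquad\delta_i\le\delta_N,\qquad M_i\delta_i\delta_N=\hat\eta:=\eta/\beta_N^\gamma.$$

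Write $\hat D=D/\beta_N^\gamma$, where the denominator is held constant under differentiation. Call a quantity *negligible* if it is $O(\varepsilon^p)$ for every $p$. Define

$$\chi_j=1+\beta_je^{-\beta_jG_j/2},\qquad X_i=\prod_{j>i}\chi_j.$$

In Lemma 1, each factor $\chi_j$ contributes an integral of at most 3.

**Step 1: Pointwise bounds.** The Jacobian $J_j$ of softmax $j$ satisfies $|J_j|\lesssim e^{-\beta_jG_j}$ and $|J_jy_j|\lesssim e^{-\beta_jG_j/2}$. Since $\mathcal D_jy_j=y_j-u_j$,

$$|\mathcal D_jq_j|\lesssim(1+|U_j|)e^{-\beta_jG_j/2}\le\varepsilon_j\chi_j.\tag{5}$$

The ratio $\lambda/\beta_N$ is bounded and is uniformly Lipschitz in $y_N/\beta_N$. For a gate $i$, regard $\hat D$ as a function of $(x,q_{\le i})$, with the teacher route fixed. The chain rule gives

$$|\nabla_{(x,q_{\le i})}\hat D|\lesssim X_i.\tag{6}$$

For the head, let $\mathrm{Ent}$ denote entropy and $e_{c_N}$ the one-hot label. Then

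$$\mathcal D_N\lambda=\lambda-\mathrm{Ent}(q_N)-(q_N-e_{c_N})\cdot u_N=\lambda+O(\beta_N\varepsilon).\tag{7}$$

Together with (5), this gives

$$|\mathcal D_N\hat D-\gamma\hat D|\lesssim\varepsilon\chi_N.\tag{8}$$

**Step 2: The first ambiguous layer.** Let $\Omega_i$ be the set of inputs for which $i$ is the first layer whose top teacher score leads by less than $\delta_i$.

On $\Omega_i$, each $q_j$ with $j<i$ is negligibly close to the teacher's output. Its derivatives in $x$ and under every $\mathcal D_k$ are also negligible. This follows by induction on $j$. The normalized logits are within $O(\varepsilon_j)$ of the teacher's scores, so $G_j\ge\delta_j/2$, and $\sup_{\beta\ge1/\varepsilon_j}\beta e^{-\beta\delta_j/2}$ is negligible. The same argument shows that $\hat D$ and all $\mathcal D_k\hat D$ are negligible outside $\bigcup_i\Omega_i$.

On $\Omega_i$ we also have $G_i\le2\delta_i$. Lemma 1 with (5), (6) and (8) therefore gives:

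- for $j<i$, $\langle\mathbf 1_{\Omega_i}|\mathcal D_j\hat D|\rangle$ is negligible;
- for $i<j\le\ell$, $\langle\mathbf 1_{\Omega_i}|\mathcal D_j\hat D|\rangle\lesssim\delta_i\varepsilon_j\le\hat\eta$;
- for $i\le\ell$, $\langle\mathbf 1_{\Omega_i}|\mathcal D_N\hat D-\gamma\hat D|\rangle\lesssim\delta_i\varepsilon\le\hat\eta$.

It remains to prove, for every $i\le N$,

$$\langle\mathbf 1_{\Omega_i}\mathcal D_i\hat D\rangle=-\langle\mathbf 1_{\Omega_i}\hat D\rangle+O(\hat\eta),\qquad\langle\mathbf 1_{\Omega_i}\hat D\rangle=L_i/\beta_N^\gamma+O(\hat\eta).\tag{9}$$

On $\Omega_N$ the label's normalized logit is within $O(\varepsilon)$ of the top, so $\lambda/\beta_N\lesssim\varepsilon$. With (5)–(7), this shows that on each $\Omega_i$,

$$\hat D\lesssim M_i,\qquad|\mathcal D_i\hat D|\lesssim M_i(1+\varepsilon_i\chi_i)X_i.\tag{10}$$

**Step 3: Tube coordinates.** Let $\Gamma_i^\circ\subset\Gamma_i$ be the set where all earlier teacher leads, and the lead over the third class at layer $i$, exceed $C_0\delta_i$. Here $C_0$ is a large constant. By (2), the rest of $\Gamma_i$ has area $O(\delta_i)$.

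Flow each $\xi\in\Gamma_i^\circ$ along $\nabla t/|\nabla t|^2$ for $|t|<\delta_i$. By (T1), points and scores move by $O(\delta_i)$. For large $C_0$, the earlier route and the top pair stay fixed along the flow. We thus obtain a tube inside $\Omega_i$ with injective coordinates $(\xi,t)$. In these coordinates the data density $w$ and its derivative $\partial_tw$ are bounded, and $w(\xi,0)=\rho/|\nabla t|$.

If all the leads listed above exceed $2C_0\delta_i$ at a point of $\Omega_i$, that point flows back to $\Gamma_i^\circ$. So on the rest of $\Omega_i$ we have $G_i'\lesssim\delta_i$, or $G_j\lesssim\delta_i$ for some $j<i$. By (10) and Lemma 1, this remainder contributes $O(M_i\delta_i^2)$ to each average in (9). We may therefore work on the tube.

**Step 4: Integration by parts.** On the tube,

$$y_{i,a}-y_{i,b}=\beta_i\big(t+\zeta(x)\big)+(u_{i,a}-u_{i,b})\big(x,q_{<i}(x)\big),\tag{11}$$

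where $\zeta$ and its gradient are negligible. The operator $\mathcal R=\mathcal D_i-t\partial_t$ annihilates $\beta_it$. Hence

$$\mathcal R(y_{i,a}-y_{i,b})=O(\beta_i\varepsilon_i\delta_i).$$

All other classes trail by at least $\delta_i$ in normalized logits, so their effect is negligible. Thus $\mathcal R$ moves $x$ by $O(\delta_i)$, moves earlier outputs negligibly, and moves $q_i$ by $O(\delta_i\varepsilon_i\chi_i)$. For $i=N$ the label is $a$ or $b$, so also $\mathcal R\lambda=O(\beta_N\varepsilon\delta_N)$. Using (6) for gates and $\lambda\lesssim\beta_N\varepsilon$ for the head,

$$|\mathcal R\hat D|\lesssim M_i\delta_i(1+\varepsilon_i\chi_i)X_i.$$

By Lemma 1, the integral of this bound over the tube is $O(M_i\delta_i^2)$. We may therefore replace $\mathcal D_i\hat D$ by $t\partial_t\hat D$, taken with the route fixed.

Integrate $t\,\partial_t\hat D\,w$ by parts on each flow line. This gives $-\int\hat Dw\,dt$ and three errors, which we integrate over $\xi$.

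- *Density.* The term containing $t\hat D\,\partial_tw$ is $O(M_i\delta_i^2)$.
- *Endpoints.* At $t=\pm\delta_i$, $\hat D$ is negligible unless some later teacher lead is below its threshold $\delta_j$. By (2), this occurs on area $O(\delta_N)$. The contribution is $O(M_i\delta_i\delta_N)$.
- *Jumps of the teacher route.* The jump at $t=0$ is cancelled by the factor $t$. All other jumps lie on later teacher ties, which have area $O(\delta_i)$ inside the tube by (2). Projection along the flow is Lipschitz, so the area formula bounds the integral over $\xi$ of the number of jumps by $O(\delta_i)$. Each jump costs $O(M_i\delta_i)$.

All three errors are $O(\hat\eta)$. This proves the first part of (9).

**Step 5: The coefficient.** Define $v$ on each flow line by

$$\beta_iv+u(\xi)=y_{i,a}-y_{i,b}.$$

By (11), $\partial_tv=1+O(\varepsilon_i)$ and $v$ is negligible at $t=0$. So $v$ and $t$ have the same sign outside a negligible interval. Moreover, $q_i$ is negligibly close to the two-class distribution with $s=\sigma(\beta_iv+u(\xi))$.

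Let $f(\xi,v)$ be the integrand of (3) at $z=\beta_iv$, divided by $\beta_N^\gamma$ when $i=N$. Then $f\lesssim M_i$ and

$$L_i/\beta_N^\gamma=\iint f\,dv\,d\mu_i.$$

We claim that $\hat D=f+O(M_i\delta_N)$ on the tube, outside a set of probability $O(\delta_i\delta_N)$. For the head, $\varphi$ changes by $O(\delta_N)$ and $\lambda$ changes negligibly, which proves the claim.

For a gate, discard the inputs where the student's or teacher's lead at some layer $j>i$ is below $C_1\delta_j$. By Lemma 1 and (2), these have probability $O(\delta_i\delta_N)$. On the remaining inputs, for large $C_1$, induction on $j$ shows that:

- the teacher follows $c^{\mathrm{sign}\,t}(\xi)$;
- the student's outputs are negligibly close to $q(\xi,s)$.

Indeed, at each stage the scores being compared differ by $O(\delta_j)$, with a constant independent of $C_1$, so they have the same maximizer. Consequently $\varphi$ changes by $O(\delta_i)$, and $\lambda/\beta_N=\Delta+O(\delta_N)$. This proves the claim.

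Replacing $\hat D$ by $f$ therefore costs $O(\hat\eta)$. Replacing $w\,dt$ by $w(\xi,0)\,dv$ costs $O(M_i\delta_i^2)$. The range of $v$ contains $[-\delta_i/2,\delta_i/2]$, and over that interval $\Gamma_i\setminus\Gamma_i^\circ$ contributes $O(M_i\delta_i^2)$.

Finally, for $|v|\ge\delta_i/2$ we have $|u|\le\beta_i|v|/2$. Then (4) gives $\int f\,d\mu_i\lesssim e^{-\beta_i|v|/2}$, whose integral over these $v$ is negligible. This proves the second part of (9). ∎

### A.4 Gradient flow

The gradient of $L$ is continuous, and along the flow $|\theta(\tau)-\theta(0)|\le\sqrt{\tau L(0)}$. Solutions therefore exist for all time. Put $\kappa=1$ if $\ell=0$, and $\kappa=1+\gamma$ otherwise.

**Theorem 2 (Training law).** *Under Assumptions 1 and 2 there is $\varepsilon_0>0$ with the following property. Suppose a solution of $d\theta/d\tau=-\nabla L$ satisfies $\varepsilon(\theta)<\varepsilon_0$ and $L<\varepsilon_0$ at some time. Then, for some $C\in(0,\infty)$,*

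$$L\sim C\tau^{-1/(2\kappa+1)},\qquad\beta_N\asymp\tau^{1/(2\kappa+1)},\qquad\beta_i\asymp\tau^{\kappa/(2\kappa+1)}\quad(i\le\ell).$$

*All $U_i$ remain bounded, and $|\theta|^2/(\tau L)\to(2\kappa+1)/\kappa^2$.*

The hypothesis holds for every trajectory that learns the teacher. It also defines an open set of initializations. By Theorem 1, this set contains the points $U=0$, $\beta_N=b$, $\beta_i=b^{1+\gamma}$ for large $b$.

*Proof.* Assumption 2 gives

$$\sum_{i\le N}L_i\gtrsim\beta_N^\gamma\Big(\omega_N^{1+\gamma}+\sum_{i\le\ell}\omega_i\Big)\ge\beta_N^\gamma\varepsilon^{1+\gamma}.$$

This dominates $\eta$, and $\beta_N\varepsilon\ge1$. By Theorem 1, there is $\varepsilon_1>0$ such that for $\varepsilon\le\varepsilon_1$,

$$L\gtrsim\beta_N^\gamma\varepsilon^{1+\gamma}\ge\varepsilon,\qquad\eta\lesssim L\,\varepsilon\ln^4(1/\varepsilon)\lesssim L^{3/2}.\tag{12}$$

The loss is non-increasing. For small $\varepsilon_0$, the bound $\varepsilon\lesssim L$ therefore prevents the trajectory from ever reaching $\varepsilon=\varepsilon_1$. It also gives

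$$\beta_N\gtrsim L^{-1},\qquad\beta_i\gtrsim L^{-(1+\gamma)}\quad(i\le\ell).\tag{13}$$

Let $\Phi=\beta_N^2+\kappa\sum_{i\le\ell}\beta_i^2$. Theorem 1 and (12) give

$$\tfrac12\dot\Phi=-\mathcal D_NL-\kappa\sum_{i\le\ell}\mathcal D_iL=\sum_{i\le N}L_i+O(\eta)=L\big(1+O(\sqrt L)\big)>0.\tag{14}$$

Since $|\nabla\Phi|^2\le4\kappa\Phi$, Cauchy–Schwarz gives $-\dot L=|\nabla L|^2\ge\dot\Phi^2/(4\kappa\Phi)$. Hence, for a constant $C_2$,

$$\frac{\dot\Phi}{2\kappa\Phi}\le\frac{-2\dot L}{\dot\Phi}\le-\frac{\dot L}{L}\big(1+C_2\sqrt L\big).$$

Thus $\ln(\Phi^{1/(2\kappa)}L)+2C_2\sqrt L$ is non-increasing. It is bounded below by (13). Since $L$ converges, we obtain

$$\Phi^{1/(2\kappa)}L\to E\in(0,\infty).\tag{15}$$

By (14) and (15), $\dot\Phi\gtrsim\Phi^{-1/(2\kappa)}$, so $\Phi\to\infty$ and $L\to0$. Then $\dot\Phi\sim2E\Phi^{-1/(2\kappa)}$, and integration gives

$$\Phi^{1+1/(2\kappa)}\sim\frac{2\kappa+1}{\kappa}E\tau,\qquad L\sim E\Big(\frac{2\kappa+1}{\kappa}E\tau\Big)^{-1/(2\kappa+1)}.$$

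Equations (13) and (15) give $\beta_i\asymp L^{-\kappa}$ for gates. If $\kappa=1$, they also give $\beta_N\asymp L^{-1}$. If $\kappa>1$, (12) gives $\beta_N^\gamma\lesssim L\beta_1\lesssim L^{-\gamma}$, with the same conclusion.

Since $\varepsilon\lesssim L$, every $1+|U_i|=\beta_i\omega_i$ is bounded. Finally, $\Phi\sim\kappa|\theta|^2$ and $\Phi\sim(2\kappa+1)\tau L/\kappa$, which gives the last limit. ∎

**Corollary 1 (One softmax, any initialization).** *Let $N=1$, let Assumptions 1 and 2 hold, and suppose $\varphi>0$ unless $q$ is the teacher's output. Every trajectory has either $\inf_\tau L>0$ or $L\sim C\tau^{-1/3}$.*

*Proof.* If $L\to0$, then $q_{c(x)}\to1$ in probability, so $|\theta|\to\infty$. Let $\bar\theta$ be a limit point of $\theta/|\theta|$. The teacher's class maximizes $F_1\bar\theta$ almost everywhere. By continuity, the two tied classes at any point of $\Gamma_1$ have equal entries in $F_1\bar\theta$.

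The component $\bar U$ of $\bar\theta$ orthogonal to $\theta^*$ therefore satisfies $E_1(s\bar U)=E_1(0)$ for all $s$. Assumption 2 forces $\bar U=0$. The case $\bar\theta=-\theta^*$ is impossible, because the teacher's class is almost surely the unique maximizer of $g_1$. Hence $\varepsilon\to0$, and Theorem 2 applies. ∎

### A.5 A gap density alone is not enough

Theorem 1 of Liu et al. (2026b) asks of the data only that the top gap have a continuous, nonzero density at zero. Its derivative claim can fail under that hypothesis.

Let $T$ be uniform on $[0,1]$, and take logits $-\beta(0,T,RT)$. Here $R=1$ for $T\in\bigcup_{k\ge1}[4^{-k},2\cdot4^{-k}]$, and $R=2$ otherwise. Let $p$ be the one-hot teacher and put

$$D(q,p)=|q-p|^2\big(1+A\,b(q)\big).$$

The function $b\ge0$ is a smooth symmetric bump. It is positive at $\mathrm{Softmax}(0,-1,-1)$ and supported where both logit gaps from the top lie in $[0.9,1.1]$. This loss meets their definition of a reasonable loss.

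The term without $A$ averages to $O(1/\beta)$. The bump term vanishes at $\beta=4^k/3$ and is $\gtrsim A/\beta$ at twice that value. For large $A$, we get $L(2\beta)>L(\beta)$ along this sequence. Since $L\to0$, the derivative vanishes at arbitrarily large $\beta$, so it is not $\Theta(\beta^{-2})$. In this example three-way near-ties are as frequent as two-way ones, which Assumption 1 excludes.

## Appendix B: GH models

### B.1 Verifying the assumptions

Recall that $\nu=\ell(d-1)$. Put $P_i(q)=A_i(q_i)\cdots A_1(q_1)$ and $P_0=I$, so that $h_i=\mathrm{Norm}(P_ix)$. Call a teacher *regular* if the following hold.

- **(R1)** For all gate distributions $q$ and all distinct head classes $a,b,c$, the $\nu+2$ row vectors $(K^*_{i,k}-K^*_{i,1})P_{i-1}$ for $i\le\ell$ and $k\ge2$, $(W^*_a-W^*_c)P_\ell$ and $(W^*_b-W^*_c)P_\ell$ are independent.
- **(R2)** For every gate $i$ and every pair of experts, some $\xi\in\Gamma_i$ with that pair has continuations at $s=0,\frac12,1$ that meet no later tie and end in three different labels.
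- **(R3)** For every $k\le n-2$, some input has no gate tie and has exactly $k,k+1,k+2$ as its top head classes.

**Proposition 1.** *A regular teacher satisfies Assumptions 1 and 2 for every loss of Definition 2 that has the form given in Section 2. If $m\ge2\nu+2(n-1)$, Lebesgue-almost every teacher is regular. If $m\ge2\nu+12$, regular teachers have positive measure for every $n\ge3$.*

*Proof.* **Transversality.** At a tie, the gradient of a score difference is a positive multiple of the corresponding row difference times $P_{i-1}$. This vector is orthogonal to $x$, hence tangent to the sphere. So (R1) implies Assumption 1.

**The head.** Fix $\xi\in\Gamma_N$, and suppose by symmetry that $u(\xi)\le0$. For $0<z<(1+|u|)/2$ the label has probability at most $\sigma((1-|u|)/2)$. There $\varphi\gtrsim1$ and $\Delta\gtrsim1+|u|$. Hence

$$E_N(U)\gtrsim\int(1+|u|)^{1+\gamma}\,d\mu_N.$$

By Jensen's inequality and equivalence of norms, it suffices to show that $u=0$ almost everywhere forces $U=0$.

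Near an input from (R3), each of the three pairs has an open piece of boundary, by (R1). If $u$ vanishes there, then $U_a-U_b$ is a multiple of $W^*_a-W^*_b$. The three teacher rows are affinely independent, so summing around the triangle shows that the three multiples agree. Consecutive triples share a pair, so all the multiples agree. Since rows are centered, $U$ is a multiple of $W^*$. As $U\perp W^*$, we get $U=0$.

**The gates.** Take a small piece of $\Gamma_i$ around a point from (R2). The continuation has a wrong label, with $\Delta\gtrsim1$ and $\varphi\gtrsim1$, in two cases:

- $s$ is near $\frac12$;
- $s$ is near the endpoint opposite to the one selected by the sign of $z$.

Together these cases cover a set of $z$ of length $\gtrsim1+|u|$. If $u$ vanishes on these pieces for all pairs, the argument above gives $U=0$, because the rows of $K_i^*$ are affinely independent. Hence $E_i(U)\gtrsim1+|U|$.

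**Genericity of (R1).** Fix $V$, $q$ and three head classes. The map from $(K^*,W^*)$ to the $(\nu+2)\times m$ matrix in (R1) is linear and onto. Rank-deficient matrices have codimension $m-\nu-1$, while $q$ ranges over $\nu$ dimensions. When $m\ge2\nu+2$, the teachers that fail for some $q$ therefore form a semialgebraic set of positive codimension.

**Conditions (R2) and (R3).** Write $W^*=ZR$, where $R\in\mathbb R^{r\times m}$ and the columns of $Z$ are the centered vectors $(k^j)_{k\le n}$ for $1\le j\le r$. For the first claim take $r=n-1$, which represents every centered $W^*$. For the second take $r=6$, the classical moment curve (Gale, 1963). In both cases $m\ge2(\nu+r)$.

Fix a gate $i$ and experts $a,b$. Consider the two routes that use $a$ or $b$ at gate $i$ and expert 1 elsewhere. Collect the following linear forms in $x$:

- the unnormalized score differences of the gates up to $i$;
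- for each route, those of the later gates and the rows of $RP_\ell$.

Independence of these forms is the non-vanishing of a polynomial in $(V,K^*,R)$. To see that the polynomial is nonzero, let the key differences and the rows of $R$ be $\nu+r$ distinct coordinate vectors. Set all values to zero except $V_{ib}$, which is half a permutation matrix sending those vectors to unused coordinates. The forms are then independent, so they are independent almost everywhere.

We may therefore prescribe their values. Make gate $i$ tie exactly $a,b$, and make every other gate strictly prefer expert 1 on both routes. Make the unnormalized head scores on the two routes equal $-(k-1)^2$ and $-(k-3)^2$, up to additive constants. At $s=\frac12$ all later unnormalized scores are averaged, so the head selects class 2. This gives (R2).

For (R3), use the route through expert 1 at every gate. Its $\nu+r<m$ forms are likewise independent almost everywhere. We can thus choose a nonzero input that follows this route strictly and has head scores $j\mapsto-\prod_{l=k}^{k+2}(j-l)^2$, up to an additive constant.

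This proves the first claim. For the second, each witness satisfies finitely many strict inequalities and one or two independent linear equations in $x$. The witnesses therefore persist under small perturbations of $(V,K^*,W^*)$. So (R2) and (R3) hold on a nonempty open set, on which (R1) holds almost everywhere. ∎

### B.2 Trainable values

**Proposition 2.** *Take $\ell=1$, cross-entropy, and a regular teacher with values $V^*$. Train $(K,V,W)$ by gradient flow. If $V\to V^*$ and $\varepsilon(K,W)\to0$, then $\limsup_{\tau\to\infty}\tau^{1/5}L>0$. In particular, $L$ is not $O(\tau^{-1/3})$.*

*Proof.* Fix a small ball around a point from (R2), with experts $a,b$, and a small constant $r>0$. At late times the slab $|(K_a-K_b)x|\le r$ meets the ball in probability $\gtrsim1/\beta_1$. There the student mixes the two experts almost equally. The third label then leads the teacher's label by $\gtrsim\beta_2$ in logits, so the loss is $\gtrsim\beta_2$.

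Next fix a small ball around a point of $\Gamma_2$, with classes $a,b$. On it, $(y_{2,a}-y_{2,b})/\beta_2$ converges in $C^1$ to the teacher's score difference, whose gradient is nonzero. So $|y_{2,a}-y_{2,b}|\le1$ with probability $\gtrsim1/\beta_2$, and the loss there is $\gtrsim1$. Combining the two sets,

$$L\gtrsim\frac{\beta_2}{\beta_1}+\frac1{\beta_2}\ge\frac2{\sqrt{\beta_1}}.$$

Between times $\tau$ and $2\tau$, gradient flow moves the parameters by at most $\sqrt{\tau L(\tau)}$. If $L=o(\tau^{-1/5})$, summing over dyadic intervals gives $\beta_1=o(\tau^{2/5})$. The displayed bound then gives $\tau^{1/5}L\to\infty$, a contradiction. ∎
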